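\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Hobs}{H_{\mathrm{obs}}}
\newcommand{\sodd}{\sum_{t\ \mathrm{odd}}}
\newcommand{\seven}{\sum_{t\ \mathrm{even}}}

\title{Nonlocality without entanglement in asymptotic purity distillation with two-way classical communication}
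\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties who share many copies of a state and communicate classically can in general distill fewer pure qubits than one party holding everything. We ask when the loss per copy, the asymptotic deficit, vanishes. For any finite-dimensional bipartite state and any fixed number $r$ of messages, it vanishes exactly when $r$ alternating, non-disturbing local projective measurements cut a single copy into product states. For an unlimited number of messages we treat ensembles of orthogonal product vectors. If such an ensemble is not dissectible in the sense of Bennett et al., every LOCC transcript that identifies $n$ samples carries $\Omega(n)$ excess entropy. If moreover the span of the ensemble contains no other product vector, its average state has positive deficit. It follows that some full-rank two-qutrit states, diagonal in the domino basis, yield all their purity to separable operations but not to any number of rounds of classical communication. The classification of general states under unlimited communication remains open.
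\end{abstract}

\section{Introduction}

A state $\rho$ on a $d$-dimensional space can be converted into pure states, and hence into work, at the rate $\log d-H(\rho)$ \cite{HHO}. If the state is shared by two parties who communicate only through a dephasing channel, part of this purity may be out of reach. The missing part is the \emph{deficit} of Oppenheim et al.\ \cite{OHHH,Horodecki}. It was introduced to capture all nonclassical correlations, including the nonlocality without entanglement of Bennett et al.\ \cite{Bennett}.

One-way communication is well understood. Devetak \cite{Devetak} found the optimal rate, and Krovi and Devetak \cite{Krovi} its dependence on the message length. Chakraborty, Nema and Buscemi \cite{CNB} gave a one-shot protocol, and non-catalytic and multi-party versions followed \cite{BCJNS,BP}. Much less is known about two-way communication, which Devetak left as an open problem. The asymptotic lower bounds on the deficit that we know of come from the relative entropy of entanglement \cite{Horodecki} or from a relaxation to operations with positive partial transpose \cite{Synak}. Both vanish on every state with a product eigenbasis. For a single copy, separable states with positive deficit \cite{Horodecki} and an entropy gap between LOCC and separable measurements \cite{Rossetti} are known. Those results do not exclude that the loss disappears when many copies are processed together.

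We show that it need not disappear, even for a state with a product eigenbasis and with no limit on the number of rounds. For each fixed number of rounds we determine all states for which it does.

\subsection{The Task}

All spaces are finite-dimensional, $d=d_Ad_B$, and logarithms are natural. The following model extends that of \cite{Devetak,CNB} to several messages.

\begin{definition}[$r$-message code]
Alice and Bob share $\rho^{\otimes n}$. They may add local maximally mixed ancillas, and may borrow local pure ancillas of total dimension $d_C$. They take $r$ turns, Alice first. In each turn the speaker applies a local unitary and sends a subsystem through the completely dephasing channel. After final local unitaries they designate registers $A_p$ and $B_p$. The \emph{fidelity} is the probability of finding these in the state $\ket0\ket0$, and the \emph{rate} is $\frac1n\log(d_{A_p}d_{B_p}/d_C)$.
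\end{definition}

Let $\kappa_r(\rho)$ be the supremum of the rates achievable with fidelity tending to one as $n\to\infty$. For $\kappa_\infty(\rho)$, the number of messages may grow arbitrarily with $n$. The \emph{deficit} is
\[
\Delta_r(\rho):=\log d-H(\rho)-\kappa_r(\rho)\ge0,\qquad r\in\{0,1,\dots,\infty\}.
\]

\begin{definition}[splitting]
A \emph{splitting} of a state $\sigma$ by Alice is a projective measurement $\{P_k\}$ on $A$ with $[P_k\otimes\I,\sigma]=0$ for all $k$. Its \emph{blocks} are the nonzero operators $P_k\sigma P_k$, normalized and regarded as states on $P_kA\otimes B$. The state is \emph{irreducible for Alice} if only the trivial splitting exists. A splitting is \emph{complete} if all its blocks are irreducible for the party performing it. In an \emph{$r$-fold splitting}, Alice splits the state, Bob splits each block, and so on for $r$ levels. It is complete if each of these splittings is.
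\end{definition}

\begin{definition}[ensembles]
An \emph{orthogonal product ensemble} consists of orthonormal vectors $\psi_w=\alpha_w\otimes\beta_w$, $w\in[N]$, with probabilities $p_w>0$. \emph{Alice's graph} joins $w\ne w'$ if $\langle\alpha_w|\alpha_{w'}\rangle\ne0$, and \emph{Bob's graph} is defined likewise. The ensemble is \emph{dissectible} if no set of two or more labels induces a connected subgraph in both graphs. It is \emph{rigid} if every product vector in its span is a multiple of some $\psi_w$.
\end{definition}

Dissectibility, introduced in \cite{Bennett}, says that the labels can be separated by repeatedly dividing them into two groups that are orthogonal on one side. Rigidity holds, for example, if the $\alpha_w$ are linearly independent and no two $\beta_w$ are parallel.

\subsection{Results}

\begin{theorem}[Fixed number of messages]\label{thm:fixed}
For every bipartite state $\rho$ and every finite $r$, the following are equivalent:
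\begin{enumerate}
\item[(i)] $\Delta_r(\rho)=0$;
\item[(ii)] some $r$-fold splitting of $\rho$ has only product states as final blocks;
\item[(iii)] every complete $r$-fold splitting of $\rho$ has this property.
\end{enumerate}
If they fail, there is $c>0$ such that, for all large $n$, every $r$-message code of rate at least $\log d-H(\rho)-c$ has fidelity at most $e^{-cn}$.
\end{theorem}

\begin{corollary}[Hierarchy of rounds]\label{cor:rounds}
For every $r\ge1$ there is a separable state with $\Delta_r=0$ whose deficit with $r-1$ messages is positive, whichever party begins.
\end{corollary}

Our main results allow any number of messages. Bennett et al.\ observed that dissectible ensembles can be measured locally without producing entropy, and found no reversible procedure for their non-dissectible examples. We measure irreversibility by the entropy of the transcript given the answer.

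\begin{theorem}[Unlimited messages: ensembles]\label{thm:ens}
Let $W^n$ be $n$ independent labels from an orthogonal product ensemble. Let $Z$ be the transcript of an LOCC protocol applied to $\psi_{W_1}\otimes\dots\otimes\psi_{W_n}$, with any finite number of rounds and outcomes. If the ensemble is not dissectible, then
\[
H(Z|W^n)+H(W^n|Z)\ge cn,
\]
where $c>0$ depends only on the ensemble. If it is dissectible, both terms can be zero.
\end{theorem}

\begin{theorem}[Unlimited messages: states]\label{thm:state}
Let $\rho=\sum_wp_w\proj{\psi_w}$ for a rigid orthogonal product ensemble. Then $\Delta_\infty(\rho)=0$ if and only if the ensemble is dissectible. If it is not, there are $c,\eta_0>0$ such that $\Delta_\infty((1-\eta)\rho+\eta\omega)\ge c$ for all $\eta\in[0,\eta_0]$ and all separable states $\omega$.
\end{theorem}

The domino basis $\psi_1,\dots,\psi_9$ of \cite{Bennett} is an orthonormal product basis of $\mathbb C^3\otimes\mathbb C^3$. Writing $\ket{a+b}=(\ket a+\ket b)/\sqrt2$, it contains
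\begin{equation}\label{eq:domino}
\psi_2=\ket0\ket{0+1},\quad\psi_4=\ket2\ket{1+2},\quad\psi_6=\ket{1+2}\ket0,\quad\psi_8=\ket{0+1}\ket2 .
\end{equation}

\begin{corollary}[LOCC versus separable operations]\label{cor:domino}
Let $\rho=\sum_{w=1}^9q_w\proj{\psi_w}$, where $q$ is sufficiently close to the uniform distribution on $\{2,4,6,8\}$. Then $\Delta_\infty(\rho)>0$, although a unital separable channel transfers $\rho$ intact to Bob. Moreover, the Stein exponent for testing $\rho$ against $\I/9$ is strictly smaller under LOCC than under separable measurements.
\end{corollary}

\begin{remark}
For $r=1$, condition (ii) describes the classical-quantum states, in agreement with the known one-way theory \cite{Devetak,DW}. We have not optimized any constant.
\end{remark}

Section~\ref{sec:fixed} proves Theorem~\ref{thm:fixed}. Section~\ref{sec:overview} outlines the argument for unlimited communication, and Section~\ref{sec:lemmas} states the lemmas it needs. Section~\ref{sec:main} derives the main theorems, and Section~\ref{sec:proofs} proves the lemmas. Notation and three quoted facts are in the appendix.

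\section{A fixed number of messages}\label{sec:fixed}

We remove the messages one at a time, as in round elimination for communication complexity \cite{MNSW}.

\subsection{Codes and tests}

A \emph{$0$-message test} is an operator $T_A\otimes T_B$ with $0\le T_A,T_B\le\I$. An \emph{$r$-message test with Alice first} is a finite sum $\sum_uK_u^\dagger T_uK_u$, where the $K_u$ act on Alice's side, $\sum_uK_u^\dagger K_u\le\I$, and each $T_u$ is an $(r-1)$-message test with Bob first. By induction, every test satisfies $0\le T\le\I$, and $K^\dagger TK$ is a test of the same kind for any contraction $K$ on either side.

\begin{lemma}\label{lem:test}
An $r$-message code of rate $R$ and fidelity $f$ yields an $r$-message test $T$ with $\Tr T\rho^{\otimes n}=f$ and $\Tr T\le d^ne^{-nR}$.
\end{lemma}

\begin{proof}
Run the code and let each party check that the output register is in the state $\ket0$. After purifying the ancillas locally, this is a test of the stated form. On the input $\I/d^n$, the total initial state is at most $d_C$ times the maximally mixed state. Unitaries and dephasing preserve this inequality. Hence $\Tr T/d^n\le d_C/(d_{A_p}d_{B_p})$.
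\end{proof}

In the rest of this section, $\sigma=\sigma_1\otimes\dots\otimes\sigma_n$ has its factors in a fixed finite set of bipartite states, and one such $\sigma$ is given for each of infinitely many $n$. We call the sequence \emph{$r$-testable} if there are $r$-message tests with
\[
\Tr T\sigma\ge e^{-o(n)},\qquad \Tr T\le e^{H(\sigma)+o(n)} .
\]
We shall twice use the following averaging argument. Let $c_v,t_v\ge0$ and $f_v\in[0,1]$ satisfy $\sum c_vf_v\ge f>0$, $\sum c_v\le C$ and $\sum c_vt_v\le D$. Then some $v$ has $f_v\ge\frac f2(1/C+t_v/D)$, and therefore
\begin{equation}\label{eq:avg}
f_v\ge f/(2C),\qquad t_v\le2D/f .
\end{equation}

\subsection{Removing the first message}

\begin{lemma}\label{lem:small}
Suppose that all factors are irreducible for Alice. For every $\eps>0$ there is $\eps'>0$ such that, for large $n$, every projector $P$ on Alice's side with $q:=\Tr P\sigma\le e^{-\eps n}$ satisfies $\|P\sqrt\sigma P\|_2^2\le e^{-\eps'n}q$.
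\end{lemma}

\begin{proof}
Consider one factor $\omega$. Its marginal $\omega_A$ is invertible, because its support projector commutes with $\omega$. Put $L_{bb'}=\bra b\sqrt\omega\ket{b'}\,\omega_A^{-1/2}$ for a basis $\{\ket b\}$ of $B$, and $\Psi(Y)=\sum_{b,b'}L_{bb'}^\dagger YL_{bb'}$. This map is unital, completely positive, and preserves $\Tr[\omega_A\,\cdot\,]$. In the inner product $\langle X,Y\rangle=\Tr[X^\dagger\sqrt{\omega_A}\,Y\sqrt{\omega_A}]$,
\[
\langle X,\Psi(Y)\rangle=\Tr[X^\dagger\sqrt\omega\,Y\sqrt\omega].
\]
So $\Psi$ is self-adjoint with spectrum in $[0,1]$.

We claim that its only fixed points are scalars. By Fact~\ref{fact:fixed}, the fixed points form the algebra of operators commuting with all $L_{bb'}$ and $L_{bb'}^\dagger$. Since
\[
\Psi(\omega_A^{-1/2}Y\omega_A^{1/2})=\omega_A^{-1/2}\sum_{b,b'}L_{b'b}\,Y\,\omega_A^{1/2}L_{bb'}
\quad\text{and}\quad\sum_{b,b'}L_{b'b}\,\omega_A^{1/2}L_{bb'}=\omega_A^{1/2},
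\]
this algebra is invariant under $Y\mapsto\omega_A^{-1/2}Y\omega_A^{1/2}$, a diagonalizable map with positive eigenvalues. If the algebra is nontrivial, it contains a non-scalar eigenvector $Y$ of that map. If the eigenvalue is $1$, then $Y$ commutes with $\omega_A$. Otherwise $Y$ is nilpotent, and $Y^\dagger Y$ is non-scalar and commutes with $\omega_A$. In either case a non-scalar operator on $A$ commutes with $\omega_A$ and all $L_{bb'}$, hence with $\omega$. This contradicts irreducibility.

For each factor choose an orthonormal eigenbasis of $\Psi$ containing $\I$. The other elements have eigenvalue at most $\lambda$ and operator norm at most $C$, where $\lambda\in(0,1)$ and $C$ depend only on the finite set of factors. Expand $P=\sum_s\hat P(s)E_s$ in the product basis, and let $|s|$ count the factors different from $\I$. Then $\sum_s|\hat P(s)|^2\le q$ and $|\hat P(s)|\le C^{|s|}q$. Hence
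\[
\|P\sqrt\sigma P\|_2^2\le\sum_s\lambda^{|s|}|\hat P(s)|^2\le q^2\sum_{|s|\le\theta n}C^{2|s|}+\lambda^{\theta n}q .
\]
For small enough $\theta>0$ the last sum is at most $e^{\eps n/2}$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:elim}
Suppose that all factors are irreducible for Alice and $r\ge1$. If $\sigma$ is $r$-testable with Alice first, it is $(r-1)$-testable with Bob first.
\end{lemma}

\begin{proof}
Write $T=\sum_uK_u^\dagger T_uK_u$. By the polar decomposition we may take $K_u=\sqrt{M_u}$. For $v=(u,i)$ with $1\le i\le n^2$, let $P_v$ be the spectral projector of $M_u$ for the interval $(c_v/e,c_v]$, where $c_v=e^{1-i}\|M_u\|$. Put $T_v=P_vK_uT_uK_uP_v/c_v$. This is an $(r-1)$-message test with Bob first, and
\[
T_v\le P_v,\qquad\sum_vc_vP_v\le e\,\I,\qquad\sum_vc_v\Tr T_v\le\Tr T .
\]
The omitted eigenvalues of $M_u$ are at most $e^{-n^2}\|M_u\|$, and $\sum_u\|M_u\|\le e^{O(n)}$. The pinching inequality therefore gives
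\[
\sum_vc_v\Tr T_v\sigma\ge\frac{\Tr T\sigma}{n^2+1}-e^{O(n)-n^2}\ge e^{-o(n)} .
\]

Fix $\eps>0$, and call $v$ \emph{small} if $\Tr P_v\sigma\le e^{-\eps n}$. We have $\Tr T_v\sqrt\sigma\le\sqrt{\Tr T_v}\,\|P_v\sqrt\sigma P_v\|_2$. By Lemma~\ref{lem:small} and Cauchy--Schwarz,
\[
\sum_{v\ \mathrm{small}}c_v\Tr T_v\sqrt\sigma\le\big(e^{1-\eps'n}\Tr T\big)^{1/2}.
\]
With $\mu=e^{-H(\sigma)+\eps'n/2}$ we have $\sigma\le\sqrt\mu\sqrt\sigma+\sigma\,1[\sigma>\mu]$. The last term has exponentially small trace by Hoeffding's inequality. Thus the small $v$ contribute only $e^{-\Omega(n)}$ to $\sum_vc_v\Tr T_v\sigma$.

The other $v$ contribute $e^{-o(n)}$ and satisfy $\sum c_v\le e^{1+\eps n}$. By \eqref{eq:avg}, one of them has $\Tr T_v\sigma\ge e^{-\eps n-o(n)}$ and $\Tr T_v\le e^{H(\sigma)+o(n)}$. Finally, let $\eps$ tend to zero slowly with $n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fixed}]
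Complete splittings exist, so (iii) implies (ii).

Assume (ii). For $r=0$, local purity concentration suffices. For $r\ge1$, the parties carry out the splitting on each copy. The speaker writes the block index coherently into two borrowed registers and sends one of them. The state is already diagonal in that register, so the channel leaves it unchanged. In the last turn, the state is a product given the indices. The speaker rotates her or his factor to diagonal form and sends everything. The receiver now holds a state unitarily equivalent to $\rho^{\otimes n}$ together with the pure ancillas. Purity concentration \cite{HHO} gives the net rate $\log d-H(\rho)$, which is (i).

Now suppose that $\rho^{\otimes n}$ is $r$-testable along some sequence of $n$. We prove (iii), for a given complete $r$-fold splitting.

Testability passes to blocks, as follows. Split the factors of an $r$-testable $\sigma$, so that $\sigma=\bigoplus_kp(k)\sigma_k$ with $k$ a string of block indices. Put $T_k=P_kTP_k$. Call $k$ typical if each block of each kind of factor occurs the expected number of times up to $o(n)$. By Hoeffding's inequality, this tolerance can be chosen so that the other strings have probability at most $\frac12\Tr T\sigma$. Apply \eqref{eq:avg} to the typical strings, with $c_k=p(k)$, $f_k=\Tr T_k\sigma_k$ and $t_k=\Tr T_k/p(k)$. Typical strings satisfy $H(\sigma)+\log p(k)=H(\sigma_k)+o(n)$, so some typical $\sigma_k$ is $r$-testable.

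Alternate this step with Lemma~\ref{lem:elim}, $r$ times. We reach a $0$-testable $\sigma$ whose factors are the final blocks, each occurring $\Omega(n)$ times. For a test $T_A\otimes T_B$, the bound $\Tr T_A\sigma_A\ge e^{-o(n)}$ and Hoeffding's inequality give $\Tr T_A\ge e^{H(\sigma_A)-o(n)}$, and likewise for Bob. Hence $I(A:B)_\sigma=o(n)$, and every final block is a product.

So if (iii) fails, $\rho^{\otimes n}$ is not $r$-testable along any sequence. There is then $c>0$ such that, for large $n$, $\Tr T\le e^{n(H(\rho)+c)}$ implies $\Tr T\rho^{\otimes n}\le e^{-cn}$. By Lemma~\ref{lem:test} this is the last assertion of the theorem, and it shows that (i) fails.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:rounds}]
We construct states $\rho_r$, irreducible for Bob, with a complete splitting that needs exactly $r$ levels to reach product states. Let $\rho_0$ be maximally mixed on $\mathbb C^2\otimes\mathbb C$. Given $\rho_r$, exchange the parties to obtain $\omega$, which is irreducible for Alice. Choose pure states $\phi_x$ spanning the operators on Bob's space. Enlarge Alice's space by orthonormal vectors $\ket x$, and put $\rho_{r+1}\propto\omega+\sum_x\proj x\otimes\phi_x$. This state is separable, is not a product, and is irreducible for Bob. Alice can split it completely into $\omega$ and product states, so it needs exactly $r+1$ levels. If Bob begins, his first splitting is trivial. Now apply Theorem~\ref{thm:fixed}.
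\end{proof}

\section{Overview of the argument for unlimited communication}\label{sec:overview}

\subsection{Two arguments that do not suffice}

Each use of Lemma~\ref{lem:elim} enlarges the error terms. Theorem~\ref{thm:fixed} therefore leaves open that $\Delta_r\to0$ as $r\to\infty$. One could instead reveal all labels but one and invoke a single-copy impossibility result. But a small total loss need not make the loss on that copy small. Forgetting the parity of $n$ bits costs one bit in total, and also one bit about each of them given the others. The domino states \eqref{eq:domino} are, moreover, perfectly distinguishable by LOCC, so the probability of error gives no bound.

\subsection{A way around them}

We show that a nearly lossless quantum protocol would solve an impossible classical problem.

\begin{enumerate}
\item Alice's system changes with every message. We replace it by an untouched copy of her input, and show that her messages tell the holder of that copy almost nothing new about the labels. The error depends on the total loss and not on the number of rounds.
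\item We replace the untouched copy by a classical observation. It usually reveals the label, and occasionally reveals only an edge of Alice's graph that contains the label.
\item After doing the same for Bob, each party's messages almost never distinguish the endpoints of that party's edges. On a set of labels that is connected in both graphs, the transcript then cannot identify the label.
\end{enumerate}

The obstruction in the last step is of the kind found by Kushilevitz \cite{Kush} for private computation. Our passage from $n$ copies to one adapts the conditioning of Braverman, Rao, Weinstein and Yehudayoff \cite{BRWY}.

\section{Technical lemmas}\label{sec:lemmas}

Fix an orthogonal product ensemble with average state $\rho$. A \emph{protocol} has steps $t=1,\dots,m$, with Alice speaking at odd $t$ and Bob at even $t$. The speaker applies an instrument and announces its outcome $U_t$. By keeping local operations coherent, we may assume that each outcome has a single Kraus operator. Let $Z=(U_1,\dots,U_m)$, let $M_z$ be the effect of the transcript $z$, and let $A_t,B_t$ be the systems after step $t$. The protocol is \emph{exhaustive} if $A_m$ and $B_m$ are one-dimensional. Every test is a sum of effects of an exhaustive protocol.

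In this section all protocols are exhaustive, and no constant depends on $n$ or on the protocol.

\subsection{Accounting for the loss}

Define the entropy removed from the speakers' systems and Alice's loss of information about the labels by
\begin{align*}
Q&:=\sodd\big[H(A_{t-1}|U^{<t})-H(A_t|U^{\le t})\big]+\seven\big[H(B_{t-1}|U^{<t})-H(B_t|U^{\le t})\big],\\
L_A&:=\sodd\big[I(W^n:A_{t-1}|U^{<t})-I(W^n:A_tU_t|U^{<t})\big]\ge0 .
\end{align*}
Define $L_B$ likewise. Given the labels and the messages, the state is a pure product. Hence
\begin{equation}\label{eq:LQ}
L_A+L_B=Q-I(W^n:Z).
\end{equation}
We also use the observational entropy $\Hobs:=-\sum_zP(z)\log\big(P(z)/\Tr M_z\big)$; see \cite{Rossetti}.

\begin{lemma}\label{lem:account}
$Q\le H(Z)$ and $Q\le\Hobs$.
\end{lemma}

\begin{lemma}\label{lem:rigid}
If the ensemble is rigid, then for every $\eps>0$ there is $C$ such that
\[
H(W^n|Z)\le\eps n+C\big(\Hobs-nH(\rho)\big).
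\]
\end{lemma}

\subsection{Freezing the quantum systems}

For a system $E$ prepared from $W^n$, independently of the protocol, put
\[
\cC_A(E):=\sodd I(U_t:W^n|E\,U^{<t}),\qquad\cC_B(E):=\seven I(U_t:W^n|E\,U^{<t}).
\]
Let $\hat A^n$ and $\hat B^n$ be such systems, in the states $\bigotimes_j\alpha_{W_j}$ and $\bigotimes_j\beta_{W_j}$.

\begin{lemma}\label{lem:freeze}
For every $\eps>0$ there is $\delta>0$ such that $L_A\le\delta n$ implies $\cC_A(\hat A^n)\le\eps n$. The same holds for Bob.
\end{lemma}

\subsection{Passing to classical observations}

For $0<\gamma\le1/N$, generate $X_j$ from $W_j$ as follows. Each edge of Alice's graph containing $W_j$ is output with probability $\gamma$. With the remaining probability the output is $W_j$. Generate $Y_j$ from Bob's graph in the same way, using independent randomness throughout. Let $g$ be the least nonzero value among all $|\langle\alpha_w|\alpha_{w'}\rangle|$ and $|\langle\beta_w|\beta_{w'}\rangle|$.

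\begin{lemma}\label{lem:classical}
Let $0<\lambda<1$ and $\gamma=(1-\lambda)g^2/N^2$. Then
\[
\cC_A(X^n)\le\cC_A(\hat A^n)+nN\gamma\,h\big(\tfrac{1-\lambda}2\big),
\]
and likewise for Bob.
\end{lemma}

\begin{lemma}\label{lem:direct}
Let $\cV$ be a set of at least two labels that is connected in both graphs, and let $\Phi(\pi):=\big(\sum_{w\in\cV}1/\pi_w\big)^{-1}$. Then
\[
\frac n2\,\Phi(p)\le\frac{2N}\gamma\big(\cC_A(X^n)+\cC_B(Y^n)\big)+H(W^n|Z).
\]
\end{lemma}

\section{The converse for unlimited communication}\label{sec:main}

\begin{proposition}\label{prop:key}
For a non-dissectible ensemble there is $c_0>0$ such that, for all $n$, every exhaustive protocol satisfies $L_A+L_B+H(W^n|Z)\ge c_0n$.
\end{proposition}

\begin{proof}
Take $\cV$ as in Lemma~\ref{lem:direct}. Choose $\lambda$ so close to $1$ that $4N^2h(\frac{1-\lambda}2)\le\Phi(p)/8$. This fixes $\gamma$. Put $\eps=\gamma\Phi(p)/(32N)$, and take $\delta$ from Lemma~\ref{lem:freeze}. If $L_A+L_B\le\delta n$, then Lemmas~\ref{lem:freeze}--\ref{lem:direct} give
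\[
\frac{\Phi(p)}2\le\frac{4N\eps}\gamma+4N^2h\big(\tfrac{1-\lambda}2\big)+\frac{H(W^n|Z)}n\le\frac{\Phi(p)}4+\frac{H(W^n|Z)}n .
\]
So $c_0=\min\{\delta,\Phi(p)/4\}$ works.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ens}]
Suppose that the ensemble is dissectible. Any remaining set of two or more labels is disconnected in some party's graph. That party projects onto the mutually orthogonal spans of the components, which disturbs nothing. Repeating this yields a transcript that is an injective function of $W^n$.

Suppose that it is not dissectible. For an exhaustive protocol, \eqref{eq:LQ} and Lemma~\ref{lem:account} give $L_A+L_B\le H(Z|W^n)$, so Proposition~\ref{prop:key} applies. An arbitrary protocol becomes exhaustive if Alice, and then Bob, measures in an eigenbasis of her or his state given the transcript. Each of these states is a mixture of pure states indexed by $W^n$. Each new outcome therefore adds at most $H(W^n|Z)$ to $H(Z|W^n)$. Thus $c=c_0/3$ works.
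\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:state}]
A dissection is a finite splitting into product states, so it gives $\Delta_\infty(\rho)=0$ by Theorem~\ref{thm:fixed}.

Let the ensemble be non-dissectible. Since $H(W^n)=nH(\rho)$, equation \eqref{eq:LQ} and Lemma~\ref{lem:account} give $L_A+L_B\le\Hobs-nH(\rho)+H(W^n|Z)$. Combine this with Proposition~\ref{prop:key} and with Lemma~\ref{lem:rigid} for $\eps=c_0/4$:
\[
c_0n\le\Hobs-nH(\rho)+2H(W^n|Z)\le\frac{c_0n}2+(1+2C)\big(\Hobs-nH(\rho)\big).
\]
Hence $\Hobs\ge n(H(\rho)+c_1)$, with $c_1=c_0/(2+4C)$.

The quantity $n\log d-\Hobs$ is the relative entropy between the transcript distributions for $\rho^{\otimes n}$ and for $\I/d^n$. By data processing, every nonzero test $T$, with any number of messages, satisfies
\begin{equation}\label{eq:stein}
\Tr[T\rho^{\otimes n}]\,\log\frac{d^n}{\Tr T}\le n\big(\log d-H(\rho)-c_1\big)+\log2 .
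\end{equation}

Now let $\rho'=(1-\eta)\rho+\eta\omega$. The channel $\mathcal E(X)=(1-\eta)X+\eta\Tr[X]\,\omega$ is LOCC, maps $\rho$ to $\rho'$, and has $\mathcal E(\I)\le(1+\eta d)\I$. A test $T'$ for $\rho'^{\otimes n}$ thus gives the test $T=(\mathcal E^{\otimes n})^\dagger(T')$ for $\rho^{\otimes n}$, with the same acceptance probability and $\Tr T\le e^{\eta dn}\Tr T'$. If that probability tends to one, \eqref{eq:stein} gives
\begin{equation}\label{eq:robust}
\limsup_{n\to\infty}\frac1n\log\frac{d^n}{\Tr T'}\le\log d-H(\rho)-c_1+\eta d\le\log d-H(\rho')-\frac{c_1}2 .
\end{equation}
The last step holds for small $\eta$, uniformly in $\omega$, by continuity of the entropy. Lemma~\ref{lem:test} now gives $\Delta_\infty(\rho')\ge c_1/2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:domino}]
For the vectors \eqref{eq:domino}, Alice's graph is the path $2,8,6,4$ and Bob's is the path $6,2,4,8$. So they are not dissectible. The coefficient matrix of $\sqrt2\,(a\psi_2+b\psi_8+c\psi_4+e\psi_6)$ is
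\[
\begin{pmatrix}a&a&b\\ e&0&b\\ e&c&c\end{pmatrix}.
\]
Up to sign, its $2\times2$ minors include $ae$, $ab$, $ce$, $bc$, $ac-ae$ and $ac-be$. If they all vanish, at most one coefficient is nonzero. So the ensemble is rigid. The states of the corollary have the form $\rho'$ above, and Theorem~\ref{thm:state} applies.

The nine product Kraus operators $\ket w_B\bra{\psi_w}$ define a unital channel that leaves Bob with a state unitarily equivalent to $\rho$. Measuring in the domino basis attains the Stein exponent $\log9-H(\rho)$, whereas LOCC tests obey \eqref{eq:robust}.
\end{proof}

\section{Proofs of the main lemmas}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:account}}

Consider a node $u$ at which Alice speaks. Let $\sigma$ be her normalized state, let $k_i$ be her Kraus operators, and write $k_i\sigma k_i^\dagger=q_i\sigma_i$ with $\sigma_i$ normalized. The operators $\sqrt\sigma k_i^\dagger k_i\sqrt\sigma$ sum to $\sigma$ and have the same nonzero spectra as the $q_i\sigma_i$. Hence $H(\sigma)-\sum_iq_iH(\sigma_i)\le H(q)$. Summing over both parties' nodes gives $Q\le H(Z)$.

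Let $K_u\otimes K'_u$ be the Kraus operator accumulated up to $u$, and let $\rho_u$ be the normalized state there. Put
\[
\Gamma_u=\log P(u)-\Tr[\rho_u^A\log K_uK_u^\dagger]-\Tr[\rho_u^B\log K'_uK_u'^\dagger].
\]
This is $0$ at the root and $\log(P(z)/\Tr M_z)$ at a leaf $z$. When Alice speaks, the last term is unchanged on average. Data processing gives
\[
D(\sigma\|K_uK_u^\dagger)\ge\sum_iD(q_i\sigma_i\|k_iK_uK_u^\dagger k_i^\dagger),
\]
that is, $\Gamma_u-\sum_iq_i\Gamma_{ui}\ge H(\sigma)-\sum_iq_iH(\sigma_i)$. The same holds for Bob. Summing gives $\Hobs\ge Q$. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

Each effect has the form $M_z=\Tr[M_z]\proj z$ with $\ket z$ a product vector. Put $\nu_z(w^n)=|\langle\psi_{w^n}|z\rangle|^2$. Then $P(z,w^n)=p(w^n)\Tr[M_z]\,\nu_z(w^n)$, so
\[
\Hobs-nH(\rho)=\E\log\frac{P(W^n|Z)}{\nu_Z(W^n)} .
\]
The partial inner product $\langle\psi_{w_{<j}}|z\rangle$ is again a product between Alice and Bob. After normalization, its marginal on copy $j$ is therefore a product state $a_j\otimes b_j$, which depends on $z$ and $w_{<j}$. We have $\nu_z(w^n)=\prod_j\bra{\psi_{w_j}}a_j\otimes b_j\ket{\psi_{w_j}}$. With $\pi_j$ the law of $W_j$ given $Z$ and $W_{<j}$,
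\[
\Hobs-nH(\rho)=\sum_j\E f(\pi_j,a_j,b_j),\qquad f(\pi,a,b):=\sum_w\pi_w\log\frac{\pi_w}{\bra{\psi_w}a\otimes b\ket{\psi_w}} .
\]
The function $f$ is nonnegative and lower semicontinuous. It vanishes only if $a\otimes b$ is supported on the span of the ensemble and has diagonal $\pi$. By rigidity, $a\otimes b$ is then a single $\psi_w$, and $\pi$ is a point mass. So $f$ is bounded away from zero on the compact set where $H(\pi)\ge\eps$. Hence $H(\pi)\le\eps+Cf$ everywhere, for some $C$. Finally, $H(W^n|Z)=\sum_j\E H(\pi_j)$. \qed

\subsection{Proof of Lemma~\ref{lem:freeze}}

We construct a fixed system $A'$ that has, at every time, the same entropy as Alice's evolving system. We then show that $A'$ agrees with $\hat A^n$ on most copies.

\subsubsection{Revealing a few labels}

This step is a form of correlation rounding \cite{RT}. For functions $S,S'$ of $W^n$, put
\[
\ell(S|S')=\sodd\big[I(S:A_{t-1}|S'U^{<t})-I(S:A_tU_t|S'U^{<t})\big]\ge0 .
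\]
These quantities obey the chain rule, and $\ell(W^n)=L_A$. Fix $\eta\in(0,1)$. Expand $L_A$ in a uniformly random order of the copies. One of the first $\lceil\eta n\rceil$ terms has mean at most $L_A/(\eta n)$. Hence there is a set $J\subset[n]$ with
\begin{equation}\label{eq:pin}
|J|\le\eta n,\qquad\sum_{j=1}^n\ell(W_j|W_J)\le L_A/\eta\le\delta n/\eta .
\end{equation}

\subsubsection{The fixed system}

The following construction is made separately for each value of $W_J$, and nodes of probability zero are omitted. Let $\sigma_u$ be Alice's state at node $u$, weighted by the probability of $u$. At Bob's nodes, $\sigma_u=\sum_i\sigma_{ui}$. At Alice's nodes, $\sigma_{ui}=k_i\sigma_uk_i^\dagger$. We let $k_i$ vanish outside the support of $\sigma_u$, and we take the support of $\sigma_{ui}$ as her space after the step. For $\tau\in\mathbb R$, the operators
\[
v_{ui}(\tau)=\sigma_u^{1/2+\mathrm i\tau}\,k_i^\dagger\,\sigma_{ui}^{-1/2-\mathrm i\tau}
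\]
are isometries, and $\sum_iv_{ui}\sigma_{ui}v_{ui}^\dagger=\sigma_u$. They are the Kraus operators of a rotated Petz map. At Bob's nodes put $v_{ui}=\I$.

Let $V_u(\tau)$ be the composition of these isometries from $u$ back to the root. At a leaf $z$ it is a unit vector $a_z(\tau)\in A^{\otimes n}$. Let $A'$ be a system in the state $a_Z(\tau)$. By induction from the leaves, $\sum_{z\text{ below }u}P(z)\proj{a_z}=V_u\sigma_uV_u^\dagger$. Therefore $H(A'|W_JU^{\le t})=H(A_t|W_JU^{\le t})$ for all $t$. With the notation
\[
\cP(E):=\sodd I(U_t:E|W_JU^{<t}),
\]
we obtain, for every $\tau$,
\begin{equation}\label{eq:profile}
\cP(A')=\cP(W^n)+\ell(W^n|W_J)\ge\cP(W^n).
\end{equation}

\subsubsection{Recovery over many rounds}

Let $\Pi_j^w$ project copy $j$ of $A^{\otimes n}$ onto the orthogonal complement of $\alpha_w$, and put $e_j(\tau)=\E\bra{a_Z(\tau)}\Pi_j^{W_j}\ket{a_Z(\tau)}$. The next claim extends the interpolation method for recovery maps \cite{JRSWW} from one channel to an interactive sequence of them.

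\begin{claim}\label{claim:recover}
For the probability measure $\mu(d\tau)=\frac\pi2\cosh^{-2}(\pi\tau)\,d\tau$, we have $\int e_j\,d\mu\le2\,\ell(W_j|W_J)$.
\end{claim}

\begin{proof}
Fix the value of $W_J$ and a label $w$. Let $\xi_u\le\sigma_u$ be the part of $\sigma_u$ that comes from the event $W_j=w$. Put $G=\exp(-\Pi_j^w)$ and $G_u(\tau)=V_u(\tau)^\dagger GV_u(\tau)$, so that $e^{-1}\I\le G_u\le\I$. Let $F_u$ be the function that Fact~\ref{fact:outer} associates with $G_u$, and let $\Lambda_u=F_u'(0)$. At the root we take $F(\zeta)=G^\zeta$. When Bob speaks, $G_u$ does not change and we keep the same $F_u$.

At one of Alice's nodes, consider the function
\[
\varphi(\zeta)=\sum_i\Tr\big[k_i\,\xi_u^{1-\zeta}\,F_u(\zeta)\,\sigma_u^\zeta\,k_i^\dagger\,\sigma_{ui}^{-\zeta}\,F_{ui}(\zeta)^{-1}\,\xi_{ui}^\zeta\big].
\]
It is bounded and analytic on the strip $0<\mathrm{Re}\,\zeta<\frac12$, it is analytic near $0$, and $\varphi(0)=\Tr\xi_u$.

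On the line $\mathrm{Re}\,\zeta=0$ it has the form $\Tr[\xi_uR\sum_ik_i^\dagger R_ik_i]$ with contractions $R$ and $R_i$. Since $\sum_ik_i^\dagger k_i\le\I$, we get $|\varphi|\le\Tr\xi_u$ there. At almost every $\zeta=\frac12+\mathrm i\tau$, the operator $F_uv_{ui}F_{ui}^{-1}$ is an isometry, because $v_{ui}^\dagger G_uv_{ui}=G_{ui}$. So there too
\[
|\varphi|\le\sum_i\|k_i\xi_u^{1/2}\|_2\,\|\xi_{ui}^{1/2}\|_2=\Tr\xi_u .
\]
By the maximum principle, $|\varphi|\le\varphi(0)$ on the strip, and hence $\mathrm{Re}\,\varphi'(0)\le0$. Written out, this says
\[
\Tr\xi_u\Lambda_u-\sum_i\Tr\xi_{ui}\Lambda_{ui}\le D(\xi_u\|\sigma_u)-\sum_iD(\xi_{ui}\|\sigma_{ui}).
\]
At Bob's nodes the left side is zero.

Sum over the nodes and over $w$, and average over $W_J$. The right sides add up to $\ell(W_j|W_J)$, and the left sides telescope. The root contributes $-\Tr\xi\,\Pi_j^w=0$. At a leaf, Fact~\ref{fact:outer} gives
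\[
\Lambda_z=\int\log\bra{a_z}G\ket{a_z}\,d\mu\le-(1-e^{-1})\int\bra{a_z}\Pi_j^w\ket{a_z}\,d\mu .
\]
Thus $(1-e^{-1})\int e_j\,d\mu\le\ell(W_j|W_J)$.
\end{proof}

\subsubsection{Continuity over many rounds}

Put $\vartheta(x)=2x\log d_A+2(1+x)h(\frac x{1+x})$. This function is concave and increasing, with $\vartheta(0)=0$.

\begin{claim}\label{claim:cont}
Let $\chi$ and $\chi'$ be states on $W_JZAE$, classical on $W_JZ$, with the same marginal on $W_JZE$. If $\frac12\|\chi-\chi'\|_1=x$, their values of $\cP(AE)$ differ by at most $\vartheta(x)$.
\end{claim}

\begin{proof}
We use the mixing argument of \cite{Winter}. The values of $\cP(E)$ agree, so it suffices to compare $b=\sodd I(U_t:A|EW_JU^{<t})$. By the chain rule, $0\le b\le I(Z:A|EW_J)\le2\log d_A$.

Conditioning on a further classical variable $\Theta$ changes the $t$-th term by
\[
I(U_t:\Theta|AEW_JU^{<t})-I(U_t:\Theta|EW_JU^{<t}).
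\]
Each of these two nonnegative quantities sums over $t$ to at most $H(\Theta)$. So the value of $b$ on a mixture is within $H(\Theta)$ of its average over the components, where $\Theta$ indexes the components.

Write $\chi-\chi'=x(\chi_+-\chi_-)$ with states $\chi_\pm$, classical on $W_JZ$. Apply the last observation to both sides of $\frac{\chi+x\chi_-}{1+x}=\frac{\chi'+x\chi_+}{1+x}$.
\end{proof}

By \eqref{eq:pin} and Claim~\ref{claim:recover}, some $\tau$ has $\sum_je_j(\tau)\le2\delta n/\eta$. Fix this $\tau$, and replace the copies in $A'$ by $\alpha_{W_j}$, one at a time. The $j$-th replacement leaves the joint state of all other systems unchanged. By gentle measurement, it moves the total state by at most $2\sqrt{e_j}+e_j\le4\sqrt{e_j}$ in trace norm. After $n$ replacements we have $\hat A^n$. By \eqref{eq:profile}, Claim~\ref{claim:cont} and concavity,
\[
\sodd I(U_t:W^n|\hat A^nW_JU^{<t})=\cP(W^n)-\cP(\hat A^n)\le n\,\vartheta\big(2\sqrt{2\delta/\eta}\big).
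\]
Removing $W_J$ from the conditioning adds at most $H(W_J)\le\eta n\log N$. Choosing first $\eta$ and then $\delta$ small proves Lemma~\ref{lem:freeze}. \qed

\subsection{Proof of Lemma~\ref{lem:classical}}

Let $\tilde A$ consist of the observation $X$ and a qubit. If $X$ is an edge $\{w,w'\}$, the qubit is in the pure state $\phi_w$ or $\phi_{w'}$ according to the true label, where $\langle\phi_w|\phi_{w'}\rangle=\lambda$. Otherwise it is in a fixed pure state. We show that $\tilde A$ is less noisy than $\hat A$ even with quantum side information; see \cite{HRS} for this order.

\begin{claim}\label{claim:noisy}
For every state on $UWE$ that is classical on $UW$, with $\hat A$ and $\tilde A$ prepared from $W$, we have $I(U:W|\tilde AE)\le I(U:W|\hat AE)$.
\end{claim}

\begin{proof}
Fix a value of $U$. Let $\xi=\sum_w\proj w\otimes\xi_w$ be the state of $WE$ given that value, and let $\sigma=\sum_w\proj w\otimes\sigma_w$ be its unconditional state. Extend both by a system $S$ prepared in a state $\omega_w$. Then $I(U:W|SE)$ is the average over $U$ of $D(\xi^{WSE}\|\sigma^{WSE})-D(\xi^{SE}\|\sigma^{SE})$.

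Apply Fact~\ref{fact:integral} to both terms, and fix $s>0$. On $WSE$ a maximizer is $\sum_w\proj w\otimes\I\otimes R_w$, where $R_w$ solves $\sigma_wR_w+sR_w\xi_w=\xi_w-\sigma_w$. On $SE$ the same quadratic function is maximized over the operators $Y$ that act trivially on $W$. Completing the square, the two maxima differ by
\[
\Omega(S)=\min_Y\sum_w\Big(\big\|\sqrt{\omega_w\otimes\sigma_w}\,(Y-\I\otimes R_w)\big\|_2^2+s\big\|(Y-\I\otimes R_w)\sqrt{\omega_w\otimes\xi_w}\big\|_2^2\Big).
\]
It suffices to show that $\Omega(\tilde A)\le\Omega(\hat A)$. For an ordered edge $(w,w')$, put
\[
\delta_{ww'}=\min_y\Big(\|\sqrt{\sigma_w}\,(y-R_w)\|_2^2+s\|(y-R_{w'})\sqrt{\xi_{w'}}\|_2^2\Big),
\]
where $y$ acts on $E$, and let $y_{ww'}$ be a minimizer.

For $S=\hat A$, keep only the first norm for $w$ and the second norm for $w'$. Taking the matrix element $\bra{\alpha_w}\cdot\ket{\alpha_{w'}}$ does not increase either norm. With $y=\bra{\alpha_w}Y\ket{\alpha_{w'}}/\langle\alpha_w|\alpha_{w'}\rangle$, this gives $\Omega(\hat A)\ge g^2\delta_{ww'}$.

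For $S=\tilde A$, choose $Y$ block diagonal in $X$. On the block $X=w$ take $Y=\I\otimes R_w$, which contributes nothing. On the block of an edge, $\phi_w$ and $\phi_{w'}$ form a basis, so we may prescribe
\[
\bra{\phi_w}Y\ket{\phi_w}=R_w,\qquad\bra{\phi_w}Y\ket{\phi_{w'}}=\lambda\,y_{ww'},
\]
and the same with $w$ and $w'$ exchanged. Since $\proj{\phi_w}+\proj{\phi_{w'}}\ge(1-\lambda)\I$, this block contributes at most $\frac{\gamma\lambda^2}{1-\lambda}(\delta_{ww'}+\delta_{w'w})$. There are at most $N^2$ ordered edges. Hence
\[
\Omega(\tilde A)\le\frac{\gamma N^2}{(1-\lambda)g^2}\,\Omega(\hat A)=\Omega(\hat A).\qedhere
\]
\end{proof}

The claim is equivalent to $I(U:\hat AE)\le I(U:\tilde AE)$. Apply it with $U=U_t$, conditioned on $U^{<t}$, to one copy after another, taking the systems of the other copies as $E$. This gives $I(U_t:\hat A^n|U^{<t})\le I(U_t:\tilde A^n|U^{<t})$, and so $\cC_A(\tilde A^n)\le\cC_A(\hat A^n)$.

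Let $O^n$ denote the qubits in $\tilde A^n$. By the chain rule,
\[
\cC_A(X^n)-\cC_A(\tilde A^n)=\sodd I(U_t:O^n|X^nU^{<t})\le I(Z:O^n|X^n)\le H(O^n|X^n).
\]
Each $X_j$ is an edge with probability at most $N\gamma$, and the qubit then has entropy at most $h(\frac{1-\lambda}2)$. This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:direct}}

All variables are now classical. Write $\cC=\cC_A(X^n)+\cC_B(Y^n)$.

\subsubsection{Reduction to one copy}

For $S\subset[n]$ with complement $\bar S$, let $\Xi_t=I(X_{\bar S}:W_S|X_SY_{\bar S}U^{\le t})$. The copies are independent, so $\Xi_0=0$. The chain rule gives two expressions for the increment:
\begin{align*}
\Xi_t-\Xi_{t-1}&=I(U_t:W_S|X^nY_{\bar S}U^{<t})-I(U_t:W_S|X_SY_{\bar S}U^{<t})\\
&=I(U_t:X_{\bar S}|W_SX_SY_{\bar S}U^{<t})-I(U_t:X_{\bar S}|X_SY_{\bar S}U^{<t}).
\end{align*}
The observations are generated from the labels with independent randomness. Hence the positive term is at most $I(U_t:W^n|X^nU^{<t})$ in the first line, and at most $I(U_t:W^n|Y^nU^{<t})$ in the second. Use the first line for odd $t$ and the second for even $t$. Since $\Xi_m\ge0$, we obtain the first inequality below. The second follows by symmetry.
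\begin{equation}\label{eq:half}
\sodd I(U_t:W_S|X_SY_{\bar S}U^{<t})\le\cC,\qquad\seven I(U_t:W_{\bar S}|X_SY_{\bar S}U^{<t})\le\cC .
\end{equation}

Give the copies independent uniform marks $\theta_i\in[0,1]$. For $0<x<y<1$, let $E_j$ consist of the following data for each $i\ne j$: the mark $\theta_i$, together with $Y_i$ if $\theta_i<x$, with $W_i$ if $x<\theta_i<y$, and with $X_i$ if $\theta_i>y$. Put
\[
a_j=\sodd I(U_t:W_j|X_jE_jU^{<t}),\qquad b_j=\seven I(U_t:W_j|Y_jE_jU^{<t}).
\]
In the first inequality of \eqref{eq:half}, take $S=\{i:\theta_i>x\}$ and expand $W_S$ in increasing order of the marks. Given $\theta_j=y$, the term for copy $j$ has mean $a_j$. In the second, take $\bar S=\{i:\theta_i<y\}$ and expand in decreasing order. Also expand $H(W_S|Z)\le H(W^n|Z)$ for $S=\{i:\theta_i>x\}$ in increasing order, and add the remaining conditioning. Integrating over the triangle $0<x<y<1$, we get
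\begin{equation}\label{eq:triangle}
\sum_j\iint a_j\le\cC,\qquad\sum_j\iint b_j\le\cC,\qquad\sum_j\iint H(W_j|E_jZ)\le H(W^n|Z).
\end{equation}

\subsubsection{One copy}

Fix $j$, $x$ and $y$. Let $\pi^t$ be the law of $W_j$ given $E_j$ and $U^{\le t}$. This is a martingale with $\pi^0=p$. For a label with law $\pi$, we have $H(W|X)=\gamma f_A(\pi)$, where
\[
f_A(\pi)=\sum_{\{w,w'\}}(\pi_w+\pi_{w'})\,h\Big(\frac{\pi_w}{\pi_w+\pi_{w'}}\Big)
\]
and the sum runs over Alice's edges. Hence $a_j=\gamma\sodd\E[f_A(\pi^{t-1})-f_A(\pi^t)]$.

We show that $Nf_A-\Phi$ is concave. Along a line in the interior of the simplex, put $r_w=\dot\pi_w/\pi_w$. Direct differentiation gives
\[
-\ddot f_A=\sum_{\{w,w'\}}\frac{\pi_w\pi_{w'}}{\pi_w+\pi_{w'}}(r_w-r_{w'})^2,\qquad-\ddot\Phi=2\Phi\operatorname{Var}(r),
\]
where the variance is taken with the weights $\Phi/\pi_w$ on $\cV$. For an edge inside $\cV$, the coefficient in the first sum is at least $\Phi$. The variance is at most a quarter of the squared range of $r$ on $\cV$. Since $\cV$ is connected, that squared range is at most $N\sum(r_w-r_{w'})^2$, summed over the edges inside $\cV$. Thus $-\ddot\Phi\le-N\ddot f_A$. Both functions extend continuously to the boundary, so concavity holds on the whole simplex.

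The same argument applies to Bob's graph. Jensen's inequality at each step now gives
\[
\Phi(p)-\E\,\Phi(\pi^m)\le\frac N\gamma(a_j+b_j).
\]
Since $|\cV|\ge2$, we have $\Phi(\pi)\le\min_{w\in\cV}\pi_w\le1-\max_w\pi_w\le H(\pi)$. So $\E\,\Phi(\pi^m)\le H(W_j|E_jZ)$. Sum over $j$, integrate over the triangle, whose area is $\frac12$, and use \eqref{eq:triangle}. \qed

\section{Conclusion}

For a fixed number of messages, processing many copies together does not enlarge the set of states whose purity can be distilled without loss. For mixtures of rigid orthogonal product ensembles, this remains true with unlimited communication. Nonlocality without entanglement can therefore cost work in proportion to the number of copies.

We have not proved the analogue of Theorem~\ref{thm:fixed} for general states and $r=\infty$. Rigidity forces a good protocol to identify every label. Without it, a party may destroy the labels inside a product subspace at no cost, and Lemma~\ref{lem:freeze} no longer applies. In particular, we do not treat the nine domino states with arbitrary weights. We conjecture that $\Delta_\infty(\rho)=0$ only if $\rho$ has a finite splitting into product states. An exponential strong converse for unlimited communication is also open.

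\appendix
\section{Preliminaries}

\subsection{Notation}

We write $H$ for the Shannon or von Neumann entropy, $h$ for the binary entropy, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The relative entropy $D(\xi\|\sigma)=\Tr\xi(\log\xi-\log\sigma)$ is also used for unnormalized operators. Powers and logarithms of positive operators are taken on their supports. Identity factors are often omitted. The children of a node $u$ of a protocol are denoted $ui$.

\subsection{Useful mathematical facts}

\begin{fact}[\cite{Lindblad}]\label{fact:fixed}
If $\Psi(Y)=\sum_iL_i^\dagger YL_i$ is unital and preserves a faithful state, its fixed points are exactly the operators commuting with all $L_i$ and $L_i^\dagger$.
\end{fact}

\begin{fact}[\cite{LR}]\label{fact:integral}
For states with $\operatorname{supp}\xi\subseteq\operatorname{supp}\sigma$,
\[
D(\xi\|\sigma)=\int_0^\infty\frac{ds}{(1+s)^2}\,\max_Y\Big\{2\,\mathrm{Re}\Tr[Y^\dagger(\xi-\sigma)]-\|\sqrt\sigma\,Y\|_2^2-s\|Y\sqrt\xi\|_2^2\Big\}.
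\]
\end{fact}

Indeed, write $\sigma=\sum_aq_a\proj a$ and $\xi=\sum_br_b\proj b$. The maximum equals $\sum|\langle a|b\rangle|^2(r_b-q_a)^2/(q_a+sr_b)$, summed over the pairs with $q_a+r_b>0$. The scalar integral is $r_b\log(r_b/q_a)-r_b+q_a$.

\begin{fact}[Spectral factorization \cite{WM}]\label{fact:outer}
Let $G(\tau)$, $\tau\in\mathbb R$, be a continuous family of positive definite matrices, with $G$ and $G^{-1}$ bounded. There is an analytic matrix function $F$ on the strip $0<\mathrm{Re}\,\zeta<\frac12$, with $F$ and $F^{-1}$ bounded, such that:
\begin{enumerate}
\item its boundary values satisfy $F(\frac12+\mathrm i\tau)^\dagger F(\frac12+\mathrm i\tau)=G(\tau)$ almost everywhere;
\item it extends analytically across the imaginary axis, is unitary there, and has $F(0)=\I$, so that $F'(0)$ is Hermitian;
\item in the scalar case, $F'(0)=\int\log G(\tau)\,\frac\pi2\cosh^{-2}(\pi\tau)\,d\tau$.
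\end{enumerate}
\end{fact}

The Wiener--Masani theorem states that a measurable positive matrix function on the circle, bounded and with bounded inverse, equals $F^\dagger F$ almost everywhere for some $F$ with $F$ and $F^{-1}$ bounded and analytic in the disc. Map the strip conformally to the disc, and apply the theorem to the function equal to $\I$ on the left edge and to $G$ on the right edge. The reflection $F(\zeta)=(F(-\bar\zeta)^\dagger)^{-1}$ gives the extension, and left multiplication by a constant unitary gives $F(0)=\I$. In the scalar case $\log|F|$ is bounded and harmonic, so Poisson's formula gives
\[
\log|F(x)|=\frac12\int\frac{\sin2\pi x}{\cosh2\pi\tau+\cos2\pi x}\,\log G(\tau)\,d\tau\qquad(0<x<\tfrac12).
\]
Differentiating at $x=0$ yields the third item.

\end{document}
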